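\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{proposition}[teo]{Proposition}
\newtheorem{lema}[teo]{Lemma}
\newtheorem{definition}[teo]{Definition}

\begin{document}
\begin{frontmatter}

\title{Small-Time Global Exact Controllability of the Korteweg--de Vries Equation on a Bounded Domain with Mixed Boundary Conditions, with Zero or Small Viscosity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Korteweg--de Vries equation on $(0,L)$ with the conservative boundary conditions $y(0)=y(L)=0$, $y_x(0)=y_x(L)$, and a control acting in an arbitrary nonempty open set. We prove that any two states of $H^1_0(0,L)$, of any size, can be joined in any positive time by a square integrable control. For states in $L^2(0,L)$, a controlled solution exists with a control in $L^2(0,T;H^{-1})$. For the Korteweg--de Vries--Burgers equation with diffusion coefficient bounded away from zero, we deduce global exact controllability to the trajectories in a prescribed time, provided this coefficient stays below a threshold. The threshold depends on the time, the geometry and the size of the target, but not on the initial state. The proof uses the Lax pair to expel the solitons and to force a fast relaxation to large steady states, which are then reached exactly by means of a Carleman estimate.
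\end{abstract}

\begin{keyword}
Korteweg--de Vries equation \sep Korteweg--de Vries--Burgers equation \sep global controllability \sep Lax pair \sep Carleman estimates.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Most controllability theorems for the Korteweg--de Vries (KdV) equation require either small data or a long time. On a periodic domain, local exact controllability by a localized force is due to Russell and Zhang \cite{RZ}. Laurent, Rosier and Zhang \cite{LRZ} removed the smallness condition, in a time that depends on the size of the states. On an interval, the local theory goes back to Rosier \cite{Ro} for boundary controls, and was developed by Capistrano-Filho, Pazoto and Rosier \cite{CPR} for internal controls. Chapouly \cite{Ch} obtained a global result in small time, using two boundary controls and a scalar force that acts on the whole interval.

For the Burgers equation, the restriction on the time is real. Small-time global null controllability fails with a localized force \cite{FG}, and also with two boundary controls \cite{GI}. It holds when a boundary control is combined with a uniform force \cite{Ma}. Small-time global results with a localized or boundary control were recently proved for the cubic Schr\"odinger equation on the circle \cite{NX} and for the cubic heat equation \cite{LW}, by methods different from those used here.

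Cerpa, Montoya and Zhang \cite{CMZ} studied the Korteweg--de Vries--Burgers (KdVB) system
\begin{equation}\label{main}
\left\{\begin{array}{ll}
y_t+y_{xxx}-\nu(t)y_{xx}+yy_x=v&\mbox{in }Q=(0,L)\times(0,T),\\
y(0,t)=y(L,t)=0&\mbox{on }(0,T),\\
y_x(0,t)=y_x(L,t)&\mbox{on }(0,T),\\
y(\cdot,0)=y_0&\mbox{in }(0,L),
\end{array}\right.
\end{equation}
where the control $v$ is supported in a nonempty open set $\omega\subset(0,L)$. For $\nu\geq\nu_0>0$, they proved that an uncontrolled trajectory $\overline y$ can be reached at time $T$ if $y_0$ is close enough to $\overline y(\cdot,0)$. Their boundary conditions make $\partial_x^3$ skew-adjoint. Consequently the third order term has no smoothing effect, and they explain that the diffusion is added for this reason. Boundary conditions that conserve the $L^2$ norm are also singled out in \cite{CSZ} as lying outside the usual well-posedness theory. In this paper we remove both the diffusion and the smallness of the data, with no condition on $T$ or on $\omega$.

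We write $H^0_0=L^2$ and
\[
Y^0_T=C([0,T];L^2(0,L))\cap L^2(0,T;H^1_0(0,L)),\qquad Y^1_T=C([0,T];H^1_0(0,L))\cap L^2(0,T;H^2(0,L)).
\]
Let $\mathcal D=\{\varphi\in H^3\cap H^1_0(0,L):\varphi'(0)=\varphi'(L)\}$. A solution of \eqref{main} is a function $y\in Y^0_T$ with $y(\cdot,0)=y_0$ and
\begin{equation}\label{weak}
\frac d{dt}\int_0^Ly\varphi+\int_0^L\Bigl(y_x\varphi''+\nu y_x\varphi'-\frac12y^2\varphi'\Bigr)=\langle v,\varphi\rangle\qquad\mbox{for all }\varphi\in\mathcal D.
\end{equation}
The symbol $\|\cdot\|$ always denotes the $L^2$ norm in $x$. If $\nu\geq0$, there is at most one solution in $Y^1_T$. Indeed, the difference $d$ between $y$ and a second such solution satisfies $\frac d{dt}\|d\|^2\leq\|y_x\|_{L^\infty}\|d\|^2$.

The difficulty specific to \eqref{main} is that the regions on the two sides of $\omega$ share the Neumann trace. Forward in time, the left region produces this trace and the right region has to accept it. Backward in time the roles are exchanged. Fast control of one side therefore imposes a very large disturbance on the other. We proceed in three stages.
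\begin{enumerate}
\item[i)] For $\nu=0$, we steer each side to a large steady state. On the left, the positive part of the data may contain solitons, which have to be expelled first. On the right, we show that one constant Neumann input does the job, \emph{whatever input has been applied before}. See Propositions \ref{left} and \ref{right}.

\item[ii)] This loss of memory, together with time reversibility, allows us to choose a single Neumann trace that suits both sides. It leads to the main result.

\begin{teo}\label{T1}
Let $\nu=0$, let $L,T>0$ and let $\omega\subset(0,L)$ be nonempty and open. Let $s\in\{0,1\}$. For all $y_0,y_T\in H^s_0(0,L)$ there is a control $v\in L^2(0,T;H^{s-1}(0,L))$, supported in $\omega$, such that \eqref{main} has a solution $y\in Y^s_T$ with $y(\cdot,T)=y_T$.
\end{teo}

\item[iii)] A viscous feedback localized in $\omega$ makes the construction stable under perturbations. This yields the case $s=1$ above, and the following result for the KdVB equation.

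\begin{teo}\label{T2}
Let $L,T,R>0$ and let $\omega\subset(0,L)$ be nonempty and open. There is $\nu_*=\nu_*(L,\omega,T,R)>0$ such that the following holds for every measurable $\nu$ with $0\leq\nu\leq\nu_*$.
\begin{enumerate}
\item[(a)] For all $y_0,y_T\in H^1_0(0,L)$ with $\|y_T\|\leq R$, there is $v\in L^2(\omega\times(0,T))$ such that \eqref{main} has a solution $y\in Y^1_T$ with $y(\cdot,T)=y_T$.
\item[(b)] Assume also that $\operatorname{ess\,inf}\nu>0$. Let $\overline y\in Y^0_T$ be an uncontrolled solution with $\|\overline y(\cdot,0)\|\leq R$. For every $y_0\in L^2(0,L)$, there is $v\in L^2(\omega\times(0,T))$ such that the solution of \eqref{main} satisfies $y(\cdot,T)=\overline y(\cdot,T)$.
\end{enumerate}
\end{teo}
\end{enumerate}

Thus, for small diffusion, the theorem of \cite{CMZ} holds without any closeness assumption. In particular, the minimal time of global null controllability tends to zero with the viscosity. The coupling of the endpoints is essential in Theorem \ref{T1}: with the usual condition $y_x(L,t)=0$, the state cannot be controlled exactly to the right of $\omega$ (see \cite{CPR}). For $s=0$ the control class is the one used for exact controllability in \cite{CPR}, and we assert only the existence of the controlled solution. We do not decide whether small-time global controllability holds for a fixed positive viscosity.

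Several ideas are borrowed. Passing through large steady states is in the spirit of Coron's return method \cite{Co} and of \cite{Ma}. We use the identities of Lax \cite{Lax} and Miura \cite{Mi}. Weighted estimates of Kato type \cite{Ka} for the Miura variable appear in \cite{BK}, and solitons were used for a different control problem in \cite{Ga}. The Carleman computation is that of \cite{CPR,CMZ} (see also \cite{GG}), and we repeat it in order to follow the constants. Smoothing by a localized feedback was used in \cite{LR}, and time iteration is surveyed in \cite{Ma2}.

Section \ref{S2} collects the well-posedness results. Section \ref{S3} contains the Carleman inequality and the local controllability to the steady states. Sections \ref{S4} and \ref{S5} treat the right and the left side. Theorem \ref{T1} with $s=0$ is proved in Section \ref{S6}, and the remaining statements in Section \ref{S7}.

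\section{Well-posedness}\label{S2}

\subsection{Linear case}

Fix an open interval $\omega_0\Subset\omega$ and $\rho\in C_c^\infty(\omega)$ with $0\leq\rho\leq1$ and $\rho=1$ on $\omega_0$. Let $Ay=-y'''+(\rho y')'$ with domain $\mathcal D$. This is a dissipative perturbation, with relative bound zero, of a skew-adjoint operator. Hence $A$ generates a contraction semigroup, and $A^*$ also has domain $\mathcal D$. In particular, weak solutions of
\begin{equation}\label{lin}
y_t=Ay+F,\qquad y(0)=y_0,
\end{equation}
defined with test functions in $\mathcal D$, are unique.

\begin{proposition}\label{Plin}
Let $s\in\{0,1\}$, $y_0\in H^s_0$ and $F\in L^2(0,T;H^{s-1})$. Then \eqref{lin} has a solution in $Y^s_T$, and
\[
\|y\|_{Y^s_T}\leq C\bigl(\|y_0\|_{H^s}+\|F\|_{L^2(0,T;H^{s-1})}\bigr),
\]
with $C$ uniform for bounded $T$. For $s=0$ one may use $L^1(0,T;L^2)$ in place of $L^2(0,T;H^{-1})$. Moreover, $\|e^{tA}y_0\|_{H^1}\leq Ct^{-1/2}\|y_0\|$ for $0<t\leq T$.
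\end{proposition}

\begin{proof}
By density we may take $y_0$ and $F$ smooth and compactly supported.

\noindent\textit{Step 1. The case $s=0$.} Let $\overline\rho>0$ be the mean of $\rho$ and $p(x)=\exp(\frac23\int_0^x(\overline\rho-\rho))$. Then $p(0)=p(L)$ and $3p'+2\rho p=2\overline\rho p$. The boundary terms cancel when we integrate by parts, so
\begin{equation}\label{kato}
2\operatorname{Re}\int_0^Lp\,\overline y\,Ay\leq-2\overline\rho\int_0^Lp|y'|^2+C\|y\|^2,\qquad y\in\mathcal D.
\end{equation}
Both estimates for $s=0$ follow.

\noindent\textit{Step 2. The case $s=1$, $F=0$.} If $y_0\in H^3_0\subset\mathcal D$, Step 1 applies to $y_t$. The equation then gives $y\in C([0,T];H^3)\cap L^2(0,T;H^4)$. We interpolate with Step 1, using $[L^2,H^3_0]_{1/3}=H^1_0$. The last assertion follows, since $\|y(t)\|_{H^1}\leq C\inf_{t'\leq t}\|y(t')\|_{H^1}$.

\noindent\textit{Step 3. The case $s=1$, $y_0=0$.} Fix a large $\gamma$. Let $\xi\in\mathbb R$ and $(\gamma+i\xi-A)u=G$. From \eqref{kato}, from the imaginary part of the product with $u$, and from the equation, we get in turn
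\[
\|u\|_{H^1}^2\leq C\|G\|\|u\|,\qquad|\xi|\|u\|^2\leq\|u'\|\|u''\|+\|G\|\|u\|,\qquad\|u\|_{H^3}\leq C(|\xi|\|u\|+\|G\|).
\]
The first two inequalities give $|\xi|\|u\|\|u\|_{H^1}\leq C\|G\|\|u\|_{H^2}$. Since $\|u\|_{H^2}^2\leq C\|u\|_{H^1}\|u\|_{H^3}$, we deduce
\[
\|u\|_{H^2}\leq C\|G\|,\qquad|\xi|\|u\|\|u'\|\leq C\|G\|^2.
\]
Multiplying the equation by $x\overline u''$ and taking real parts now yields $|u''(L)|\leq C\|G\|$. By the Laplace transform and Plancherel's theorem, the norms of $y$ in $L^2(0,T;H^2)$ and of $y_{xx}(L,\cdot)$ in $L^2(0,T)$ are bounded by $C\|F\|_{L^2(Q)}$. We conclude with
\[
\frac d{dt}\|y_x\|^2=\bigl[y_{xx}^2\bigr]_0^L-2\int_0^Ly_{xx}\bigl((\rho y_x)_x+F\bigr).\qedhere
\]
\end{proof}

\subsection{Nonlinear case}

For a constant $\gamma\geq0$, system \eqref{main} with $v=(\rho y_x)_x-\gamma\rho y+f$ reads
\begin{equation}\label{CL}
y_t=Ay+\nu(t)y_{xx}-yy_x-\gamma\rho y+f,\qquad y(0)=y_0.
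\end{equation}
We allow $\nu$ to be negative, because we shall reverse time.

\begin{proposition}\label{Pnl}
There is $\nu_1\in(0,1]$ such that the following holds when $\|\nu\|_{L^\infty}\leq\nu_1$.
\begin{enumerate}
\item[(i)] If $\gamma=0$, $f=0$ and $\|y_0\|\leq R$, there is a solution on a time interval of length $\theta=\theta(R)$, and $\|y\|_{Y^0_\theta}\leq C\|y_0\|$.
\item[(ii)] If $\nu\geq0$ and $f=0$, there is a global solution, and $\frac d{dt}\|y\|^2\leq-2\gamma\int\rho y^2$.
\item[(iii)] If $y_0\in H^1_0$ and $f\in L^2(Q)$, every solution in $Y^0_T$ belongs to $Y^1_T$.
\item[(iv)] Let $\gamma=0$, and suppose that there is a solution in $Y^0_T$ for the data $(y_0,f,\nu)=(y_*,f_*,0)$. Then there is one for all nearby data in $L^2\times L^2(0,T;H^{-1})\times L^\infty$, and it depends continuously on them.
\end{enumerate}
\end{proposition}

\begin{proof}
On a time interval of length $\theta\leq1$, the inequality $\|u\|_{L^\infty}^2\leq C\|u\|\|u\|_{H^1}$ gives
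\[
\|(yz)_x\|_{L^2H^{-1}}+\|yz_x\|_{L^1L^2}\leq C\theta^{1/4}\|y\|_{Y^0_\theta}\|z\|_{Y^0_\theta},\qquad\|yz_x\|_{L^2L^2}\leq C\theta^{1/4}\|y\|_{Y^0_\theta}\|z\|_{Y^1_\theta}.
\]
Also $\|\nu z_{xx}\|_{L^2H^{s-1}}\leq C\nu_1\|z\|_{Y^s_\theta}$. Proposition \ref{Plin} and the contraction principle give local existence and (i). The energy identity then gives (ii). For (iii), the linear problem $z_t=Az+\nu z_{xx}-yz_x-\gamma\rho z+f$, $z(0)=y_0$, is uniquely solvable in both $Y^0_T$ and $Y^1_T$, by contraction on successive short intervals. Its solution is $y$. In the same way, the linearization $z_t=Az-(yz)_x+F$ is uniquely solvable in $Y^0_T$. Thus (iv) follows from the implicit function theorem.
\end{proof}

\subsection{Two auxiliary problems}

In Sections \ref{S3}--\ref{S6} we take $\nu=0$ and $y=6q$, so that the uncontrolled equation is
\begin{equation}\label{K}
q_t+q_{xxx}+6qq_x=0.
\end{equation}
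A solution is called \emph{strong} if, on bounded intervals, it is continuous in time with values in $H^3$ and of class $C^1$ with values in $L^2$. The following facts are standard.

\begin{proposition}\label{Paux}
(i) Let $I=(x_0,x_1)$ be bounded, $b\in\mathbb R$, $q_0\in L^2(I)$ and $h\in L^2(0,T)$. Equation \eqref{K} with
\begin{equation}\label{BC}
q(x_0,t)=b,\qquad q(x_1,t)=0,\qquad q_x(x_1,t)=h(t),\qquad q(\cdot,0)=q_0
\end{equation}
has a unique solution in $C([0,T];L^2)\cap L^2(0,T;H^1)$. It depends continuously on $(q_0,h)$, and $q_x(x_0,\cdot)\in L^2(0,T)$. It is strong for smooth compatible data. If $h$ is constant, it is strong for $t>0$.

(ii) Let $q_0\in H^3_{loc}([0,\infty))$ vanish at $0$ and be equal to a constant $-b$ for large $x$. Then \eqref{K} has a global strong solution on $(0,\infty)$ with $q(0,t)=0$ and $q(\cdot,0)=q_0$. For all $\gamma,T>0$ it satisfies $e^{\gamma x}(q+b)\in C([0,T];H^3)\cap C^1([0,T];L^2)$.
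\end{proposition}

We recall why they hold. For (i), the local theory, the trace estimate and the persistence of regularity are in \cite{BSZ}. The drift term used there is removed by adding a constant to the unknown. The $L^2$ energy estimate, after subtraction of a fixed lifting of $b$, makes the solution global. For constant $h$, compatible data in $H^s$ give a solution in $L^2(0,T;H^{s+1})$. Using this for $s=0,1,2$ gives the last assertion.

For (ii), see \cite{Fa,PR} for the half-line theory. Write $q=\Theta+u$, where $\Theta$ is smooth, $\Theta(0)=0$, and $\Theta=-b$ for $x\geq1$. The linear part of the equation for $U=e^{\gamma x}u$ is $-(\partial_x-\gamma)^3$ on $H^3\cap H^1_0$. Its semigroup satisfies $\frac d{dt}\|U\|^2+6\gamma\|U_x\|^2\leq2\gamma^3\|U\|^2$, so the contraction argument works as on a bounded interval. The unweighted energy estimate bounds $\|u\|$. The weighted one then bounds $\|U\|$, since $\int e^{2\gamma x}|u|^3\leq\|u\|\|U\|_{L^4}^2$. Differentiating the equation in time gives the stated regularity.

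The two sides of the control region are described by the following notion.

\begin{definition}
Let $q\in C([0,T];L^2(0,L))\cap L^2(0,T;H^1(0,L))$ and $h\in L^2(0,T)$. We call $q$ a \emph{left solution with trace $h$} if $q(0,t)=0$ and
\begin{equation}\label{side}
\frac d{dt}\int_0^Lq\varphi+\int_0^L(q_x\varphi''-3q^2\varphi')=h(t)\bigl(\varphi'(L)-\varphi'(0)\bigr)
\end{equation}
for all $\varphi\in H^3\cap H^1_0$ that vanish near $L$. We call $q$ a \emph{right solution with trace $h$} if $q(L,t)=0$ and \eqref{side} holds for all $\varphi\in H^3\cap H^1_0$ that vanish near $0$.
\end{definition}

Thus a left solution solves \eqref{K} with $q(0,t)=0$ and $q_x(0,t)=h(t)$, and nothing is imposed at $L$. Such solutions can be concatenated in time. We shall construct them as restrictions from larger intervals, and we are free to change the state outside $(0,L)$ between two stages. The reflection $q\mapsto q(L-x,T-t)$ exchanges left and right solutions, and turns the trace into $-h(T-t)$.

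\section{Carleman inequality and local controllability to large steady states}\label{S3}

\begin{lema}\label{steady}
For all large $\kappa$, equation \eqref{K} has a steady solution $\Phi=\Phi_\kappa$ on $[0,2L]$ which is convex, symmetric about $L$, and satisfies
\[
\Phi(0)=\Phi(2L)=0,\qquad\Phi(L)=-\kappa^2,\qquad h_\kappa:=\Phi'(2L)\leq3\kappa^3.
\]
Moreover, $|\Phi'|\geq\kappa^3$ wherever $\Phi\geq-\kappa^2/2$.
\end{lema}

\begin{proof}
For $1<\beta\leq3/2$, let $U$ solve $U''=1+\beta+\beta^2-3U^2$ with $U(0)=-1$ and $U'(0)=0$. Then $U'^2=P(U)$, where $P(s)=2(s+1)(s+\beta)(1+\beta-s)$. The function $U$ is even, and it is convex until it vanishes. This happens at the distance $\int_{-1}^0P^{-1/2}$, which is continuous in $\beta$ and tends to infinity as $\beta\to1$. Choose $\beta$ so that this distance is $\kappa L$, and set $\Phi(x)=\kappa^2U(\kappa(x-L))$. Finally, $P(0)<9$ and $P\geq1$ on $[-1/2,0]$.
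\end{proof}

Fix an open interval $J\Subset(0,2L)$. In this section constants depend only on $L$ and $J$. The adjoint of the linearization at $\Phi$, written forward in time, is
\begin{equation}\label{adj}
\varphi_t=\varphi_{xxx}+6\Phi\varphi_x,\qquad\varphi(0,t)=\varphi(2L,t)=\varphi_x(0,t)=0.
\end{equation}

\begin{lema}\label{obs}
For $\kappa$ large and $0<\theta\leq\kappa^{-2}$, the solutions of \eqref{adj} satisfy
\[
\|\varphi(\theta)\|\leq e^{C/\theta}\|\varphi\|_{L^2(J\times(0,\theta))}^{1/3}\|\varphi(0)\|^{2/3}.
\]
\end{lema}

\begin{proof}
By density we may assume that $\varphi$ is smooth.

\noindent\textit{Step 1. Smoothing.} Let $E(\varphi)=\int_0^{2L}(4L-x)\varphi^2$. Then
\begin{equation}\label{en}
\frac d{dt}E(\varphi)+3\|\varphi_x\|^2\leq C\kappa^3E(\varphi),
\end{equation}
and the same holds for $\varphi_t$. We have $\|\varphi_t\|\leq C\|\varphi_{tx}\|^{3/4}\|\varphi_t\|_{H^{-3}}^{1/4}$ and $\|\varphi_t\|_{H^{-3}}\leq C\kappa^3\|\varphi\|$. Young's inequality gives
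\[
\frac d{dt}\bigl(t^4E(\varphi_t)\bigr)\leq C\kappa^3t^4E(\varphi_t)+C\kappa^6\|\varphi\|^2.
\]
Since $\kappa^3\theta\leq\kappa$, Gronwall's lemma and the equation yield
\begin{equation}\label{smooth}
t^2\|\varphi(t)\|_{H^3}\leq e^{C\kappa}\|\varphi(0)\|,\qquad0<t\leq\theta.
\end{equation}

\noindent\textit{Step 2. Change of variables.} Choose a smooth $\phi\geq1$ on $[0,2L]$ such that $\phi''<0$ outside $J$, $\phi'<0$ to the left of $J$ and $\phi'>0$ to the right of $J$, endpoints included. Set
\[
\mu(t)=\frac1t+\frac1{\theta-t},\qquad\alpha=\mu\phi,\qquad a=\alpha_x,\qquad u=e^{-\alpha}\varphi(x,\theta-t).
\]
Note that $\mu\geq\kappa^2$ and $|\mu'|\leq\mu^2$. We have $L_1u+L_2u=G$, where
\[
L_1u=u_t+u_{xxx}+3a^2u_x+3aa_xu,\qquad L_2u=3(au_x)_x+a^3u,
\]
and $G=-(\alpha_t+a_{xx})u-6\Phi(u_x+au)$. In particular, $G^2\leq C(\mu^2u_x^2+\mu^4u^2)$.

\noindent\textit{Step 3. The Carleman estimate.} Integrating by parts over $(0,2L)\times(0,\theta)$, we obtain
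\begin{align*}
2\iint L_1u\,L_2u={}&-9\iint a_x\bigl(u_{xx}^2+2a^2u_x^2+a^4u^2\bigr)+3\iint(a_t+a_{xxx})u_x^2\\
&+\iint\bigl(9(a(aa_x)_x)_x-(a^3)_t-(a^3)_{xxx}\bigr)u^2\\
&+\int_0^\theta\bigl[3au_{xx}^2+6a_xu_xu_{xx}+(8a^3-3a_{xx})u_x^2\bigr]_0^{2L}dt.
\end{align*}
For large $\kappa$ the boundary term is nonnegative, because $\phi'(0)<0<\phi'(2L)$. The second and third integrals, as well as $\iint G^2$, are bounded by $C\iint(\mu^2u_x^2+\mu^4u^2)$. They are absorbed for large $\kappa$. Therefore
\[
\iint(\mu u_{xx}^2+\mu^3u_x^2+\mu^5u^2)\leq C\int_0^\theta\!\!\int_J(\mu u_{xx}^2+\mu^3u_x^2+\mu^5u^2).
\]

\noindent\textit{Step 4. Local terms.} Restrict the left side to $\theta/4<t<3\theta/4$ and use \eqref{en}. This gives
\[
\|\varphi(\theta)\|^2\leq e^{C/\theta}\int_0^\theta\mu^5e^{-2\mu}\|\varphi\|_{H^2(J)}^2dt.
\]
We conclude with $\|\varphi\|_{H^2(J)}\leq C\|\varphi\|_{L^2(J)}^{1/3}\|\varphi\|_{H^3}^{2/3}$, estimate \eqref{smooth} and H\"older's inequality.
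\end{proof}

\begin{proposition}\label{local}
There is $C_1$ with the following property. Let $\kappa$ be large, $T_\kappa=11\kappa^{-2}$ and $\|w_0\|_{L^2(0,2L)}\leq e^{-C_1\kappa^2}$. Then there is $f\in L^2(J\times(0,T_\kappa))$ such that
\begin{equation}\label{W}
w_t+w_{xxx}+6(\Phi w)_x+6ww_x=f1_J,\qquad w(0,t)=w(2L,t)=w_x(2L,t)=0
\end{equation}
has a solution $w\in C([0,T_\kappa];L^2)\cap L^2(0,T_\kappa;H^1)$ with $w_x(0,\cdot)\in L^2(0,T_\kappa)$, $w(\cdot,0)=w_0$ and $w(\cdot,T_\kappa)=0$.
\end{proposition}

\begin{proof}
Let $\theta\leq\kappa^{-2}$, and let $\|w\|_Z$ be the sum of the three norms in the statement, taken over $(0,\theta)$. For the linear part of \eqref{W} with a source $F$, the multiplier $(1+x)w$ gives $\|w\|_Z\leq e^{C\kappa}(\|w_0\|+\|F\|_{L^1L^2})$. Also $\|(w\tilde w)_x\|_{L^1L^2}\leq C\|w\|_Z\|\tilde w\|_Z$.

By Lemma \ref{obs}, for every $\varepsilon>0$,
\[
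\|\varphi(\theta)\|\leq e^{C/\theta}\varepsilon^{-2}\|\varphi\|_{L^2(J\times(0,\theta))}+\varepsilon\|\varphi(0)\|.
\]
Let $\delta=\|w_0\|\in(0,1)$. By duality, there is a control of norm at most $e^{C/\theta}\varepsilon^{-2}\delta$ for which the linear solution $w^0$ satisfies $\|w^0(\theta)\|\leq\varepsilon\delta$. Take $\varepsilon=\delta^{1/5}$, so that $\|w^0\|_Z\leq e^{C/\theta}\delta^{3/5}$. Suppose that $\delta\leq e^{-C_1/\theta}$ with $C_1$ large. The contraction principle gives a solution of \eqref{W} with the same control and $\|w-w^0\|_Z\leq e^{C/\theta}\delta^{6/5}$. Hence
\[
\|w(\theta)\|\leq\delta^{11/10},\qquad\|w\|_Z+\|f\|_{L^2}\leq\delta^{1/2}.
\]
Repeat this on consecutive intervals of lengths $\theta_j=(10/11)^j\kappa^{-2}$, $j\geq0$. The condition $\delta_j\leq e^{-C_1/\theta_j}$ passes from each step to the next. Finally, $\sum\theta_j=T_\kappa$ and $\sum\delta_j^{1/2}<\infty$.
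\end{proof}

\section{Relaxation to the steady states}\label{S4}

The radius $e^{-C_1\kappa^2}$ is very small, but we shall see that $\Phi_\kappa$ attracts large solutions at the rate $\kappa^3$. Denote by $\lambda(q;I)$ the bottom of the spectrum of $-\partial_x^2-q$ on $I$ with Dirichlet conditions. It is continuous under $L^2$ perturbations of $q$. We first record the consequences of the Lax pair that we need.

\begin{lema}\label{lax}
Let $q$ be a strong solution of \eqref{K} on $I=(x_0,x_1)$, as in either part of Proposition \ref{Paux}. Let $r\in\mathbb R$, and let $\psi$ be a family of solutions of $\psi_{xx}=(r-q)\psi$, of class $C^1$ in $t$.
\begin{enumerate}
\item[(a)] The function $B\psi:=\psi_t+(2q+4r)\psi_x-q_x\psi$ solves the same differential equation in $x$. If $B\psi=c(t)\psi$, then $m=\psi_x/\psi$ satisfies, where $\psi\neq0$,
\begin{equation}\label{miura}
m_x=r-q-m^2,\qquad m_t=\bigl(q_x-(2q+4r)m\bigr)_x=-m_{xxx}+6(m^2-r)m_x.
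\end{equation}
\item[(b)] If $q(x_0,t)=-2r$, $\psi(x_0,t)=0$ and $\psi_x(x_0,t)=1$, then $B\psi=q_x(x_0,t)\psi$.
\item[(c)] If $\lambda=\lambda(q(t);I)$ is an isolated eigenvalue, with normalized eigenfunction $\vartheta$, then
\begin{equation}\label{eig}
\lambda'=\bigl[(2q-4\lambda)\vartheta_x^2\bigr]_{x_0}^{x_1},
\end{equation}
with no contribution from $x_1=\infty$.
\end{enumerate}
\end{lema}

\begin{proof}
The operator $\partial_x^2+q-r$ maps $\psi_t$, $(2q+4r)\psi_x$ and $q_x\psi$ respectively to
\[
-q_t\psi,\qquad2q_{xx}\psi_x-6qq_x\psi,\qquad2q_{xx}\psi_x+q_{xxx}\psi.
\]
This proves the first claim. Differentiating $B\psi/\psi=c(t)$ in $x$ gives the formula for $m_t$. In (b), both sides have the same Cauchy data at $x_0$. For (c), we have $\lambda'=-\int q_t\vartheta^2$ and
\[
(q_{xxx}+6qq_x)\vartheta^2=\partial_x\Bigl(q_{xx}\vartheta^2-2q_x\vartheta\vartheta_x+(2q-4\lambda)\bigl(\vartheta_x^2+(q+\lambda)\vartheta^2\bigr)\Bigr).\qedhere
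\]
\end{proof}

Let $0\leq r\leq\kappa^2/4$. By convexity there is $x_r\in[0,L/2]$ with $\Phi(x_r)=-2r$. Consider \eqref{K}, \eqref{BC} on $I_r=(x_r,2L)$ with $b=-2r$. Formula \eqref{eig} becomes
\[
\lambda'=4(\lambda+r)\vartheta_x(x_r)^2-4\lambda\vartheta_x(2L)^2.
\]
If $r>0$, the right side is nonnegative for $\lambda\in[-r,0]$. So $\lambda(0)>-r$ implies $\lambda(t)\geq\min(\lambda(0),0)$. By density, this extends to all $q_0\in L^2$ and $h\in L^2$. If $r=0$ and $h$ is constant, the equation for $\lambda$ is linear for $t>0$ and preserves positivity. In both cases,
\begin{equation}\label{inv}
\lambda(q_0;I_r)>-r\quad\Longrightarrow\quad\lambda(q(t);I_r)>-r\quad\mbox{for all }t.
\end{equation}

\begin{lema}\label{relax}
Let $q$ solve \eqref{K}, \eqref{BC} on $I_r$ with $b=-2r$, $h=h_\kappa$ and $\lambda(q_0;I_r)>-r$. Then, for every $t_0>0$,
\begin{equation}\label{decay}
\int_{2t_0}^{3t_0}\!\!\int_{I_r}(x-x_r)(q-\Phi)^2\,dx\,dt\leq\Gamma e^{C\kappa-2\kappa^3t_0},
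\end{equation}
where $C=C(L)$ and $\Gamma$ is as follows. If $r\geq1$, then $\Gamma=1/t_0$, whatever $q_0$ is. If $r=0$, then $\Gamma$ depends only on $q_0$.
\end{lema}

\begin{proof}
\textit{Step 1. A positive functional.} Let $\psi$ and $\Psi$ be the solutions of Lemma \ref{lax}(b) associated with $q$ and $\Phi$. By \eqref{inv} and Sturm's theorem, $\psi>0$ on $(x_r,2L]$. Since $0\leq r-\Phi\leq2\kappa^2$, the function $\Psi$ is increasing and convex, and $p=\Psi^2$ satisfies
\begin{equation}\label{p}
2(x-x_r)\leq p'\leq e^{C\kappa},\qquad p\leq Lp'.
\end{equation}
Set $w=q-\Phi$, $M=\Psi'/\Psi$ and $z=\psi_x/\psi-M$. The first equation in \eqref{miura} gives $(pz)_x=-pw-pz^2$, and $pz$ vanishes at $x_r$. Hence
\begin{equation}\label{E}
\mathcal E:=-\int_{I_r}pw-(pz)(2L)=\int_{I_r}pz^2\geq0.
\end{equation}

\noindent\textit{Step 2. Its derivative.} Let $\sigma=-2\Phi'(x_r)$. By Lemma \ref{steady}, $\sigma\geq2\kappa^3$. Lemma \ref{lax}(b), applied to $\Phi$, gives $(2\Phi+4r)M=\Phi'-\sigma/2$. Together with $p'''=4(r-\Phi)p'-2\Phi'p$, this yields
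\[
p'''+6\Phi p'=-\sigma p,\qquad8rM(2L)=2h_\kappa-\sigma.
\]
Now $w=p=p'=0$ at $x_r$, and $w=w_x=0$ at $2L$. Thus, for $t>0$,
\[
\frac d{dt}\int_{I_r}pw=-(pw_{xx})(2L)-\sigma\int_{I_r}pw+3\int_{I_r}p'w^2.
\]
At $x=2L$, \eqref{miura} reads $m_t=q_{xx}-2h_\kappa m+4r(m^2-r)$. Subtracting the same identity for $M$, we get $z_t=w_{xx}-\sigma z+4rz^2$ at that point. The terms in $w_{xx}$ cancel, and
\begin{equation}\label{dE}
\mathcal E'=-\sigma\mathcal E-3\int_{I_r}p'w^2-4r(pz^2)(2L).
\end{equation}

\noindent\textit{Step 3. Conclusion.} By \eqref{p}--\eqref{dE}, the left side of \eqref{decay} is at most $\mathcal E(2t_0)\leq e^{-\sigma t_0}\mathcal E(t_0)$. If $r=0$, we use $\mathcal E(t_0)\leq\mathcal E(0)\leq C(q_0)e^{C\kappa}$, which follows from the first expression in \eqref{E}. If $r\geq1$, that expression and the Cauchy--Schwarz inequality give
\[
\mathcal E^2\leq e^{C\kappa}\Bigl(\int_{I_r}p'w^2+(pz^2)(2L)\Bigr)\leq-e^{C\kappa}\mathcal E'.
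\]
Hence $\mathcal E(t_0)\leq e^{C\kappa}/t_0$.
\end{proof}

For a function $g$ on $(0,L)$, write $\check g(x)=g(L-x)$. The order of the quantifiers in the next statement is important.

\begin{proposition}\label{right}
Let $q_0\in L^2(0,L)$ and $\tau>0$. There is $\kappa_0$ such that the following holds for all $\kappa\geq\kappa_0$. For every $h\in L^2(0,3\tau)$ with $h=h_\kappa$ on $(2\tau,3\tau)$, there is a right solution with trace $h$ that goes from $q_0$ at time $0$ to $\check\Phi_\kappa$ at time $3\tau$.
\end{proposition}

\begin{proof}
Translate $q_0$ to $(L,2L)$ and extend it by zero. Fix $r\geq1$ with $\lambda(q_0;(0,2L))>-r$. For $\kappa^2\geq4r$, solve \eqref{K}, \eqref{BC} on $I_r$ with $b=-2r$ and the given $h$. By \eqref{inv}, Lemma \ref{relax} applies from time $2\tau$ on. We take $t_0=\tau/4$.

On $(L,2L)$ we have $x-x_r\geq L/2$. Let $C_1$ be the constant of Proposition \ref{local} for an interval $J\Subset(0,L)$. If $\kappa$ is large, independently of $h$, then $T_\kappa\leq t_0$ and there is a time $t\leq2\tau+3t_0$ with
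\[
\|q(t)-\Phi\|_{L^2(L,2L)}\leq e^{-C_1\kappa^2}.
\]
At that time, replace the state by $\Phi$ on $(0,L)$ and apply Proposition \ref{local}. Afterwards remain at $\Phi$. The restriction to $(L,2L)$ is the required solution, because $\Phi(L+x)=\Phi(L-x)$.
\end{proof}

\section{Expulsion of the solitons}\label{S5}

For a left solution, the condition $q(0,t)=0$ forces $r=0$ in Lemma \ref{relax}. We must therefore remove the nonpositive eigenvalues first. We call \emph{Dirichlet solution} of a potential $q$ the solution of
\[
\psi''+q\psi=0,\qquad\psi(0)=0,\qquad\psi'(0)=1,
\]
and we denote by $N(q)$ the number of its zeros in $(0,L]$. The idea is to press the solitons against $x=0$ with a strong negative flow. This makes one of them very tall, hence very fast, and it leaves to the right when the flow is switched off.

Let $q$ be a half-line solution as in Proposition \ref{Paux}(ii), with $b\geq0$. We use four facts.

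\smallskip
\noindent\textit{Transport of zeros.} By Lemma \ref{lax}(b), the Dirichlet solution satisfies $\psi_t+2q\psi_x=(q_x+q_x(0,t))\psi$. The field $2q$ is bounded, Lipschitz in $x$, and vanishes at $0$. So the number of zeros of $\psi$ in $(0,\infty)$ is constant in time.

\smallskip
\noindent\textit{The ground state.} If $\lambda=\lambda(q;(0,\infty))$ is negative, it is an isolated eigenvalue, and \eqref{eig} gives
\begin{equation}\label{mono}
\lambda'=4\lambda\,\vartheta_x(0,t)^2\leq0.
\end{equation}

\noindent\textit{A weighted identity.} Let $r\geq0$ and $k=\sqrt{r+b}$. Let $\psi_+$ be the Jost solution of $\psi_{xx}=(r-q)\psi$, normalized by $e^{kx}\psi_+\to1$ at infinity. By its Volterra equation, $e^{kx}\psi_+-1$ and its derivatives inherit the exponential decay of $q+b$ and $q_t$. Comparing asymptotics in Lemma \ref{lax}(a), we find $B\psi_+=k(2b-4r)\psi_+$. Where $\psi_+\neq0$, the function $z=k+\partial_x\psi_+/\psi_+$ therefore satisfies
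\begin{equation}\label{z}
q+b=-z_x+2kz-z^2,\qquad z_t+z_{xxx}=6(b-2kz+z^2)z_x.
\end{equation}
Fix a smooth nondecreasing $\chi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $X,\varepsilon>0$, let $p=e^{\varepsilon x}\chi(x-X)^8$. As long as $\psi_+$ has no zero in $[X,\infty)$,
\begin{equation}\label{wz}
\frac d{dt}\int pz^2+\int p'\bigl(3z_x^2+6bz^2-8kz^3+3z^4\bigr)=\int p'''z^2.
\end{equation}
We have $p'\geq\varepsilon p$ everywhere, $p'''=\varepsilon^2p'$ for $x\geq X+1$, and $|p'''|^2\leq Cp'$ on $[X,X+1]$. Hence, for every $\delta>0$,
\begin{equation}\label{err}
\int p'''z^2\leq\int p'(\varepsilon^2z^2+\delta z^4)+C(X,\varepsilon,\delta).
\end{equation}

\noindent\textit{An estimate up to the boundary.} For $X>0$ and $\zeta\in C^1_c(0,\infty)$,
\begin{equation}\label{wall}
\int\zeta^2\int_0^Xxq^2\,dx\,dt\leq C_X\int\Bigl(\zeta'^2+\zeta^2+\zeta^2\int_X^{X+1}q^2dx\Bigr)dt.
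\end{equation}
To see this, take a smooth $\eta$ equal to $x^2$ on $[0,X]$ and to $0$ for $x\geq X+1$. Put $V=\int\eta q$, $D=\int_0^Xxq^2$ and $G=1+\int_X^{X+1}q^2$. Then $V'=\int\eta'''q+3\int\eta'q^2\geq6D-CG$ and $V^2\leq C(D+G)$. Multiply the first inequality by $\zeta^2$, integrate by parts in time, and use Young's inequality.

\begin{lema}\label{expel}
Let $q_0\in H^3(0,L)$ with $q_0(0)=0$ and $N(q_0)=n\geq1$, and let $\tau>0$. There is a strong left solution starting from $q_0$ such that $N(q(t))\leq n-1$ at some time $t\leq\tau$.
\end{lema}

\begin{proof}
Suppose not. Let $K$ be a large parameter. The constants below may depend on $q_0$, $L$ and $\tau$, but not on $K$.

\noindent\textit{Step 1. Extension.} Extend $q_0$ in $H^3$ beyond $L$. Choose $d\in(0,1]$ so that the Dirichlet solution $\psi$ has no zero in $(L,L+2d]$. For $x\geq L+d$, replace the potential by $-m'-m^2$, where
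\[
m=(1-\tilde\chi)\frac{\psi'}\psi+\tilde\chi K,\qquad\tilde\chi(x)=\chi\Bigl(\frac{x-L-d}d\Bigr).
\]
The new potential is in $H^3_{loc}$, is bounded by $CK^2$, and equals $-K^2$ for $x\geq L+2$. Its Dirichlet solution has exactly $n$ zeros in $(0,\infty)$. Its ground state energy is at most $-c_0:=\lambda(q_0;(0,L+d))$, which is negative by Sturm's theorem. Let $q$ be the half-line solution with this datum.

\noindent\textit{Step 2. The ground state becomes deep.} We claim that, for large $K$, there is $t_1\leq\tau/2$ with
\begin{equation}\label{deep}
\lambda(q(t_1);(0,\infty))\leq-K^2/16.
\end{equation}
In this step only, replace $q$ by $K^{-2}q(x/K,t/K^3)$. Then $b=1$, and the time interval is $[0,S]$ with $S=K^3\tau/2$. If the claim fails, $\lambda>-1/16$ on $[0,S]$. Take $r=1/16$. Then $\psi_+>0$ on $[0,\infty)$. Since $64k^2=68<72$, we have
\[
6z^2-8kz^3+3z^4\geq c(z^2+z^4).
\]
Use \eqref{wz} and \eqref{err} with $X=1$ and with $\varepsilon,\delta$ small and fixed. We obtain
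\[
\frac d{dt}\int pz^2+c\int p(z_x^2+z^2+z^4)\leq C.
\]
At $t=0$ we have $z=0$ for $x\geq K(L+2)$. Also $m=z-k$ satisfies $|m_x+m^2|\leq C$ and has no pole in $(0,\infty)$. Comparison for this Riccati inequality gives $|m|\leq C$ on $[1,\infty)$. Thus $\int pz^2\leq e^{CK}$ at $t=0$, and so $\int pz^2\leq C$ at $t=S/2$. By \eqref{z},
\[
\int_{S/2}^S\int_2^\infty e^{\varepsilon x}(q+1)^2\,dx\,dt\leq CS.
\]
Apply \eqref{wall} with $X=2$ and with $\zeta$ supported in $(S/2,S)$ and equal to $1$ on $[5S/8,7S/8]$. By Chebyshev's inequality, there is a set of times of measure at least $S/8$ on which
\begin{equation}\label{good}
\int_0^2xq^2+\int_2^\infty e^{\varepsilon x}(q+1)^2\leq C.
\end{equation}

At these times $\vartheta_x(0)^2\geq c>0$. Indeed, $\lambda<0$ gives
\[
1\leq\|\vartheta\|_{H^1}^2\leq\int_0^\infty(q+1)\vartheta^2.
\]
By \eqref{good}, there is a fixed $X_1$ with $\int_{X_1}^\infty|q+1|\leq1/2$. As $\|\vartheta\|_{L^\infty}\leq\|\vartheta\|_{H^1}$, we deduce $\int_0^{X_1}|q+1|\vartheta^2\geq1/2$. On the other hand, $\int_0^{X_1}x(|q|+1)\leq C$. Gronwall's lemma, applied to
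\[
\vartheta(x)=\vartheta_x(0)x-\int_0^x(x-x')(q+\lambda)\vartheta\,dx',
\]
gives $|\vartheta(x)|\leq Cx|\vartheta_x(0)|$ on $[0,X_1]$. The lower bound follows.

Now \eqref{mono} yields $|\lambda(S)|\geq c_0K^{-2}e^{cS/2}$. For large $K$ this exceeds $1/16$, which proves \eqref{deep}.

\noindent\textit{Step 3. Switching off the flow.} By our assumption, the $n$ zeros of the Dirichlet solution $\psi$ at time $t_1$ all lie in $(0,L]$. Hence $\lambda(q(t_1);(L,\infty))\geq0$. Apply the IMS localization formula with a partition $\chi_1^2+\chi_2^2=1$ subordinate to $[0,L+1)$ and $(L,\infty)$. By \eqref{deep},
\[
\lambda(q(t_1);(0,L+1))\leq-K^2/16+C.
\]
For $x\geq L+1$, replace $q(t_1)$ by $-m'-m^2$, where $m=(1-\chi(x-L-1))\psi'/\psi$. The new potential vanishes for $x\geq L+2$. Its Dirichlet solution has the same $n$ zeros and is constant for $x\geq L+2$. Restart the half-line problem from this datum, with $b=0$, on $[t_1,t_1+\tau/2]$. By \eqref{mono}, throughout this interval,
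\begin{equation}\label{still}
\lambda(q(t);(0,\infty))\leq-K^2/16+C.
\end{equation}

\noindent\textit{Step 4. A bound independent of $K$.} Take $r=k=0$. At time $t_1$, the Jost solution is a multiple of the Dirichlet solution. Since $B\psi_+=0$ and $q(0,t)=0$, the condition $\psi_+(0,t)=0$ persists, and the two solutions remain proportional. By our assumption, $\psi_+$ therefore has no zero in $(L,\infty)$. Use \eqref{wz} and \eqref{err} with $X=L+2$ and $\varepsilon=\delta=1$:
\[
\frac d{dt}\int pz^2+\int p(z_x^2+z^4)\leq C+\int pz^2.
\]
Here the term $\int p'z^2$ over $[X,X+1]$ has been absorbed by Young's inequality. At time $t_1$ we have $\int pz^2=0$. By \eqref{z}, it follows that
\[
\int_{t_1}^{t_1+\tau/2}\int_{L+3}^\infty e^xq^2\,dx\,dt\leq C.
\]
Then \eqref{wall}, with $X=L+3$, provides a time at which $\int_0^\infty xq^2\leq C$. At that time, using $\vartheta^2\leq x\|\vartheta_x\|^2$, we find
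\[
2|\lambda|^{1/2}\|\vartheta_x\|\leq\|\vartheta_x\|^2+|\lambda|=\int_0^\infty q\vartheta^2\leq\|\vartheta_x\|\Bigl(\int_0^\infty xq^2\Bigr)^{1/2}.
\]
So $|\lambda|\leq C$, which contradicts \eqref{still} for large $K$.
\end{proof}

\begin{proposition}\label{left}
Let $q_0\in L^2(0,L)$ and $\tau>0$. For all large $\kappa$, there is a left solution, with some trace in $L^2(0,\tau)$, that goes from $q_0$ at time $0$ to $\Phi_\kappa|_{(0,L)}$ at time $\tau$.
\end{proposition}

\begin{proof}
First solve \eqref{K}, \eqref{BC} on $(0,L)$ with $b=h=0$ for the time $\tau/4$. The state is then in $H^3$ and vanishes at $0$. Let $n$ be its number $N$. At most $n$ applications of Lemma \ref{expel}, each of duration at most $\tau/(4n)$, lead to a state $q_1$ with $N(q_1)=0$. Let $\psi$ be its Dirichlet solution. Extend $q_1$ to $(0,2L)$ by the constant $-(\psi'(L)/\psi(L))^2$. Then $\psi$ continues as an exponential, so $\lambda(q_1;(0,2L))>0$. None of this depends on $\kappa$.

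Reset the time to $0$, put $t_0=\tau/8$, and apply Lemma \ref{relax} to $q_1$ with $r=0$. We must remove the weight $x$ from \eqref{decay}. We have
\[
\frac d{dt}\|q\|^2\leq h_\kappa^2,\qquad\frac d{dt}\int_0^{2L}xq^2+3\|q_x\|^2=2Lh_\kappa^2+4\int_0^{2L}q^3,
\]
and $\int|q|^3\leq C\|q\|^{5/2}\|q_x\|^{1/2}$. Thus $w=q-\Phi$ satisfies $\int_0^{3t_0}\|w_x\|^2\leq C\kappa^{10}$. Since $w(0,t)=0$, for every $\delta>0$,
\[
\|w\|^2\leq\delta^{-1}\int_0^{2L}xw^2+\delta^2\|w_x\|^2.
\]
With $\delta=e^{-\kappa^3t_0}$ we obtain $\int_{2t_0}^{3t_0}\|w\|^2\leq Ce^{C\kappa-\kappa^3t_0}$. For large $\kappa$, Proposition \ref{local} with $J\Subset(L,2L)$ therefore applies at some time before $3t_0$, and $T_\kappa\leq t_0$. Afterwards we remain at $\Phi$. Restrict to $(0,L)$.
\end{proof}

\section{Global exact controllability of the KdV equation}\label{S6}

We now prove Theorem \ref{T1} for $s=0$. Put $q_0=y_0/6$, $q_T=y_T/6$ and $\tau=T/4$. Fix $\kappa$ so large that Propositions \ref{right} and \ref{left} apply to both $q_0$ and $\check q_T$. Proposition \ref{left} gives left solutions $u_0$ and $u_1$ on $[0,\tau]$, going from $q_0$ and from $\check q_T$ to $\Phi$. Let $g_0$ and $g_1$ be their traces. Define
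\[
h(t)=\left\{\begin{array}{ll}
g_0(t),&0<t<\tau,\\
-h_\kappa,&\tau<t<2\tau,\\
h_\kappa,&2\tau<t<3\tau,\\
-g_1(T-t),&3\tau<t<T.
\end{array}\right.
\]

By Proposition \ref{right}, there is a right solution with trace $h$ on $[0,3\tau]$, going from $q_0$ to $\check\Phi$. Continue it on $[3\tau,T]$ by $u_1(L-x,T-t)$. We obtain a right solution $q^r$ with trace $h$, going from $q_0$ to $q_T$.

The function $-h(T-t)$ has the same form as $h$, with $g_0$ and $g_1$ exchanged. The same argument therefore gives a right solution with trace $-h(T-t)$, going from $\check q_T$ to $\check q_0$. Its reflection is a left solution $q^l$ with trace $h$, going from $q_0$ to $q_T$.

Let $\eta$ be smooth, equal to $1$ to the left of $\omega_0$ and to $0$ to the right of it. Set $q=\eta q^l+(1-\eta)q^r$ and $d=q^l-q^r$. Then $q\in Y^0_T$ goes from $q_0$ to $q_T$. For $\varphi\in\mathcal D$, add the identities \eqref{side} for $(q^l,\eta\varphi)$ and for $(q^r,(1-\eta)\varphi)$. The right sides cancel, since $\varphi'(0)=\varphi'(L)$. It follows that $y=6q$ satisfies \eqref{weak} with $\nu=0$ and
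\[
\frac v6=3\eta'd_{xx}+3\eta''d_x+\eta'''d+3(q^2)_x-3\eta\bigl((q^l)^2\bigr)_x-3(1-\eta)\bigl((q^r)^2\bigr)_x.
\]
This distribution is supported in $\overline{\omega_0}$. It belongs to $L^2(0,T;H^{-1})$, because $d\in L^2(0,T;H^1)$ and the three squares are in $L^2(Q)$. This proves Theorem \ref{T1} for $s=0$.\qed

\section{Global exact controllability to trajectories with small viscosity}\label{S7}

In this section, to \emph{steer} one state to another means to join them by a solution of \eqref{main} of class $Y^1$, with a square integrable control supported in $\omega$. All smallness conditions on $\nu$ concern its $L^\infty$ norm, so they do not depend on the starting time.

\begin{lema}\label{L1}
For every $\tau>0$ there is $\delta>0$ such that, if $\|\nu\|_{L^\infty}\leq\delta$ and $\|y_0\|_{H^1_0}\leq\delta$, then $y_0$ can be steered to $0$ in time $\tau$.
\end{lema}

\begin{proof}
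Let $\mathcal B$ be the Banach space of pairs $(y,v)\in Y^1_\tau\times L^2(\omega\times(0,\tau))$ with $y_x(0,\cdot)=y_x(L,\cdot)$, $y(\tau)=0$ and $y_t+y_{xxx}\in L^2(0,\tau;L^2)$. We claim that
\[
\Lambda(y,v)=\bigl(y_t+y_{xxx}-v,\ y(0)\bigr)
\]
maps $\mathcal B$ onto $L^2(0,\tau;L^2)\times H^1_0$. By reflection, Proposition \ref{Plin} also solves $y_t+y_{xxx}=-(\rho y_x)_x+F$ backward from time $\tau$. This takes care of the first component, so it is enough to attain the pairs $(0,y_0)$.

The system $y_t=Ay+f1_\omega$, with $f\in L^2$, is approximately controllable in $L^2$ in time $\tau/2$. Indeed, an adjoint solution that vanishes on $\omega\times(0,\tau/2)$ solves the Airy equation, and is zero by Holmgren's theorem. The unit ball of $H^1_0$ is compact in $L^2$, and $e^{\tau A/2}$ maps $L^2$ to $H^1_0$. Hence, for every $\varepsilon>0$, a control of norm at most $C_\varepsilon\|y_0\|_{H^1}$ achieves $\|y(\tau)\|_{H^1}\leq\varepsilon\|y_0\|_{H^1}$. Subtract the backward solution with $F=0$ and final value $y(\tau)$. For small $\varepsilon$, we obtain an element of $\mathcal B$ of norm at most $C\|y_0\|_{H^1}$ whose image is $(0,\tilde y_0)$, with $\|\tilde y_0-y_0\|_{H^1}\leq\frac12\|y_0\|_{H^1}$. Iteration proves the claim.

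The map $\mathcal N(y,v)=(yy_x-\nu y_{xx},0)$ vanishes at $0$. On the ball of radius $\varrho$ of $\mathcal B$, its Lipschitz constant is at most $C(\varrho+\|\nu\|_{L^\infty})$. By Graves' theorem \cite{Gr}, a surjective bounded linear map, perturbed by a map that vanishes at $0$ and has a small enough Lipschitz constant, sends this ball onto a set containing a ball of radius $c\varrho$ about $0$. Applying this to $\Lambda+\mathcal N$ proves the lemma.
\end{proof}

\begin{lema}\label{L2}
For all $\tau,R>0$ there is $\nu_2>0$ such that, if $\|\nu\|_{L^\infty}\leq\nu_2$, then every $y_0\in H^1_0$ with $\|y_0\|\leq R$ can be steered to $0$ in time $4\tau$.
\end{lema}

\begin{proof}
We use \eqref{CL} with $\gamma=0$. By Proposition \ref{Pnl}(i), the solution with $f=0$ enters a fixed closed ball $\mathcal K$ of $H^1_0$ at some time before $\tau$. This ball is compact in $L^2$.

Let $\varepsilon\in(0,1)$ and $y_*\in\mathcal K$. By Section \ref{S6}, there is a solution $y\in Y^0_\tau$ with $\nu=0$ going from $y_*$ to $0$. It solves \eqref{CL} with $f_*=v-(\rho y_x)_x\in L^2(0,\tau;H^{-1})$, which is supported in a compact subset of $\omega$. Mollify $f_*$ in $x$ and use Proposition \ref{Pnl}(iv). We obtain $f\in L^2(\omega\times(0,\tau))$ such that the solution of \eqref{CL} has norm at most $\varepsilon$ after the time $\tau$, for all data near $y_*$ in $L^2$ and all small $\nu$. Finitely many of these neighborhoods cover $\mathcal K$, so one smallness condition on $\nu$ serves for all of $\mathcal K$.

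Next take $f=0$ again. Within a further time $\tau$, the $H^1$ norm falls below $C_\tau\varepsilon$. For small $\varepsilon$, Lemma \ref{L1} leads to $0$, where we remain. By Proposition \ref{Pnl}(iii), all the stages are of class $Y^1$. Therefore the controls $(\rho y_x)_x+f$ are square integrable.
\end{proof}

\begin{lema}\label{L3}
For every $\tau\in(0,1]$ there is $R_0$ such that, if $0\leq\nu\leq\nu_1$, then every $y_0\in H^1_0$ can be steered into the ball $\|y\|\leq R_0$ in time at most $\tau$.
\end{lema}

\begin{proof}
Let $\|y_0\|^2\leq E$ with $E\geq1$. Solve \eqref{CL} with $f=0$ and $\gamma=E^{1/3}$. By Proposition \ref{Pnl}, the solution is of class $Y^1$, its norm $\|y\|$ is nonincreasing, and $\int_0^t\int\rho y^2\leq E/\gamma$. Choose a smooth $\varphi$ equal to $x$ to the left of $\omega_0$ and to $x-L$ to the right of it. Then $\varphi\in\mathcal D$ and
\[
\frac d{dt}\int_0^L\varphi y=\int_0^L\bigl(\varphi'''+(\rho\varphi')'+\nu\varphi''\bigr)y+\frac12\int_0^L\varphi'y^2-\gamma\int_0^L\rho\varphi y.
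\]
Since $\varphi'\geq1-C\rho$, integration over $(0,t)$ with $t\leq1$ gives
\[
t\|y(t)\|^2\leq C\bigl(E^{1/2}+E/\gamma+(\gamma E)^{1/2}\bigr)\leq C_2E^{2/3}.
\]
For large $E$, the bound $E$ is thus replaced by $E/2$ in the time $2C_2E^{-1/3}$. Choose $j_0\geq0$ with $\sum_{j>j_0}2C_22^{-j/3}\leq\tau$. Repeating the argument with $E=2^j$ for decreasing $j>j_0$ proves the lemma, with $R_0=2^{j_0/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\tau=\min(1,T/18)$. By Lemma \ref{L3} and by Lemma \ref{L2} with radius $R_0$, every $y_0\in H^1_0$ can be steered to $0$ in time $5\tau$. The smallness required of $\nu$ does not depend on $y_0$.

The reflection $y\mapsto y(L-x,T-t)$ preserves the form of \eqref{main}. It replaces $\omega$ by $L-\omega$ and $\nu(t)$ by $-\nu(T-t)$. Lemma \ref{L2} has no sign condition on $\nu$, so it applies to the reflected system, with radius $R$. Thus $0$ can be steered to $y_T$ in time $4\tau$. Resting at $0$ in between, we obtain (a), and in fact on any time interval of length at least $T/2$.

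For (b), the energy estimate now controls the $Y^0$ norm without feedback, since $\nu$ is bounded below. As in Proposition \ref{Pnl}, solutions of \eqref{main} with $L^2$ data exist and are unique in $Y^0_T$, and the $L^2$ norm of an uncontrolled solution is nonincreasing (see also \cite[Section 2]{CMZ}). Take $v=0$ until a time $t_1<T/4$ at which $y(t_1)\in H^1_0$. Choose $t_2\in(3T/4,T)$ with $\overline y(t_2)\in H^1_0$. Since $\|\overline y(t_2)\|\leq R$, we can steer $y(t_1)$ to $\overline y(t_2)$ on $[t_1,t_2]$. Take $v=0$ afterwards.
\end{proof}

Finally, Theorem \ref{T2}(a) with $\nu=0$ and $R>\|y_T\|$ is the case $s=1$ of Theorem \ref{T1}.

\end{document}
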